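\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tm}{t_{\max}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\prox}{prox}

\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Consistency of Diffusion at Absolute Zero: A Short Proof Using Joint Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Replacing $G$ by its Moreau envelope with parameter $t$ turns a Gibbs distribution $\pi\propto\exp(-F-G)$ into a curve of distributions $(\pi^t)_t$. Habring, Falk, and Pock showed that this curve is Lipschitz continuous in total variation, without assuming that $G$ is convex or globally Lipschitz. We give a shorter, self-contained proof. It treats the Moreau parameter as an additional variable of minimization and adds a linear penalty that pushes this variable to the left end of its range. The required estimate is then a comparison of two minimal values. Neither uniqueness or continuity of the proximal mapping nor differentiability of the envelope is used. The result holds under weaker assumptions than the original one, has an explicit constant, and includes the target at $t=0$.
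\end{abstract}

\section{Introduction}
We consider probability densities on $\R^d$ given by
\begin{equation}\label{eq:target}
    \pi(x)=\frac{e^{-U(x)}}{\int e^{-U(y)}\,dy},\qquad U=F+G,
\end{equation}
where $G$ may be non-smooth and non-convex. Langevin algorithms need the gradient of the potential, and a common remedy for non-smooth $G$ is to work with its Moreau envelope \cite{dmp}. In \emph{diffusion at absolute zero} (DAZ), Habring, Falk, and Pock \cite{daz} combine this remedy with annealed Langevin sampling \cite{song}: the Moreau parameter $t$ is lowered during the simulation, so that the chain follows a curve $(\pi^t)_t$ towards $\pi$.

The main theoretical result of \cite{daz}, Proposition~2 there, is the consistency of this construction: on an interval $(0,\tm)$, the curve $(\pi^t)_t$ is Lipschitz continuous in the total variation (TV) norm. The purpose of this article is to give a simpler proof of that result (Proposition~\ref{prop:main} below).

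\subsection{Moreau Envelopes and Annealed Langevin}
For convex potentials with Lipschitz continuous $G$, Durmus, Moulines, and Pereyra \cite[Proposition 1]{dmp} showed that $\|\pi^t-\pi\|_{\TV}=O(t)$. The proof in \cite{daz} dispenses with both properties of $G$. It assumes instead that the proximal point $p_t$ of each $x$ is unique, deduces that $p_t$ is continuous in $t$, and from this obtains the derivative of the Moreau envelope,
\begin{equation}\label{eq:derivative}
    \partial_t M_G^t(x)=-\frac{\|x-p_t\|^2}{2t^2},
\end{equation}
which is then bounded and integrated. The journal version \cite{dazj} treats weakly convex $G$ and likewise establishes continuity of the proximal mapping and \eqref{eq:derivative}. Later work \cite{hz,xzz} bounds the error of the whole annealed chain under additional smoothness or convexity assumptions.

The proof given here bypasses \eqref{eq:derivative} and the steps leading to it. The origin of its ingredients is discussed in Section~\ref{sec:relation}.

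\section{Diffusion at Absolute Zero}
For $G:\R^d\to\R$ and $t>0$ we write
\begin{equation}\label{eq:moreau}
    M_G^t(x)\coloneqq\inf_{y\in\R^d}\Big\{G(y)+\frac{\|x-y\|^2}{2t}\Big\}
\end{equation}
for the Moreau envelope and $\prox_{tG}(x)$ for the set of minimizers in \eqref{eq:moreau}. We put $M_G^0\coloneqq G$ and, for $t\geq0$,
\[
    U^t\coloneqq F+M_G^t,\quad Z_t\coloneqq\int e^{-U^t}dx,\quad \pi^t\coloneqq\frac{e^{-U^t}}{Z_t},
\]
so that $\pi^0=\pi$. By definition, $M_G^t(x)$ is non-increasing in $t\geq 0$ and lies between $\inf G$ and $G(x)$. For $t>0$ it is an infimum of continuous functions of $x$, hence measurable.

The set $\partial G(p)$ of regular subgradients \cite[Definition 8.3]{rw} consists of all $v$ such that, as $y\to p$,
\[
    G(y)\geq G(p)+\langle v,y-p\rangle+o(\|y-p\|).
\]
With the convention $\sup\emptyset=0$, let
\[
    \phi(r)\coloneqq\sup\{\|v\|\;|\;v\in\partial G(p),\ \|p\|\leq r\}.
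\]
Finally, $\|\mu-\nu\|_{\TV}\coloneqq\sup_A|\mu(A)-\nu(A)|$, where $A$ ranges over the Borel sets.

\subsection{Consistency of Diffusion at Absolute Zero}
Throughout this section, $\tm>0$ is fixed and the following conditions are in force.

\begin{ass}\label{ass}\
\begin{enumerate}
    \item $F:\R^d\to\R$ is measurable, $G:\R^d\to\R$ is continuous, both are bounded from below, and $Z_0<\infty$.
    \item For some $K>0$, we have $\|p\|\leq\|x\|$ whenever $\|x\|\geq K$, $0<t\leq\tm$, and $p\in\prox_{tG}(x)$.
    \item $\int\phi(\|x\|)^2e^{-U^{\tm}(x)}dx<\infty$.
\end{enumerate}
\end{ass}

These conditions are contained in \cite[Assumption 1]{daz}. That assumption also requires $G$ to be coercive, to admit regular subgradients, and to have a single-valued proximal mapping for $t<\tm$. We need none of these three properties. Define
\begin{gather*}
    R\coloneqq K+\Big(2\tm\big(\max_{\|x\|\leq K}G(x)-\inf G\big)\Big)^{1/2},\\
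    \psi(x)\coloneqq\phi(\max\{\|x\|,R\}),\qquad I\coloneqq\int\psi^2e^{-U^{\tm}}dx.
\end{gather*}

\begin{lemma}\label{lemma:step}
The function $\psi$ and the number $I$ are finite. For $x\in\R^d$, $0<t\leq\tm$, and $p\in\prox_{tG}(x)$,
\begin{equation}\label{eq:step}
    \|x-p\|\leq t\,\psi(x).
\end{equation}
\end{lemma}
\begin{proof}
Since $\phi$ is non-decreasing and $e^{-U^{\tm}}>0$, condition~3 forces $\phi$ to be finite. The integrand of $I$ is bounded for $\|x\|\leq R$ and equals that of condition~3 elsewhere, so $I<\infty$.

After expanding the square, minimality of $p$ reads
\[
    G(y)\geq G(p)+\Big\langle\frac{x-p}{t},y-p\Big\rangle-\frac{\|y-p\|^2}{2t}
\]
for all $y$. Thus $(x-p)/t\in\partial G(p)$ and $\|x-p\|\leq t\phi(\|p\|)$. If $\|x\|\geq K$, then $\|p\|\leq\|x\|$ by condition~2. Otherwise $\|p\|\leq R$, because $y=x$ gives $\|x-p\|^2\leq2t(G(x)-\inf G)$.
\end{proof}

\begin{proposition}\label{prop:envelope}
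For $x\in\R^d$ and $0\leq s<t\leq\tm$,
\begin{equation}\label{eq:envelope}
    M_G^s(x)-M_G^t(x)\leq\frac{t-s}{2}\,\psi(x)^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $s>0$ and $\ell>\psi(x)$. On $\R^d\times[s,t]$ the function
\[
    H(y,\tau)\coloneqq G(y)+\frac{\|x-y\|^2}{2\tau}+\frac{\tau\ell^2}{2}
\]
is continuous and at least $\inf G+\|x-y\|^2/(2t)$, so it has a minimizer $(p,\sigma)$. In particular $p\in\prox_{\sigma G}(x)$, and \eqref{eq:step} yields
\[
    \partial_\tau H(p,\sigma)=\frac12\Big(\ell^2-\frac{\|x-p\|^2}{\sigma^2}\Big)>0.
\]
At a minimizer this is only possible if $\sigma=s$. Therefore
\[
    M_G^s(x)+\frac{s\ell^2}{2}=\min H\leq M_G^t(x)+\frac{t\ell^2}{2},
\]
and $\ell\downarrow\psi(x)$ gives \eqref{eq:envelope}. The case $s=0$ follows as $s\downarrow0$, since $G(p)\leq M_G^s(x)\leq G(x)$ with $\|x-p\|\leq s\psi(x)$, and $G$ is continuous.
\end{proof}

\begin{proposition}[Consistency]\label{prop:main}
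For every $t\in[0,\tm]$, $\pi^t$ is a well-defined probability density. For $0\leq s<t\leq\tm$ we have $0\leq Z_t-Z_s\leq\frac{I}{2}(t-s)$ and
\begin{equation}\label{eq:main}
    \|\pi^t-\pi^s\|_{\TV}\leq\frac{I}{2Z_0}\,(t-s).
\end{equation}
In particular, $\|\pi^t-\pi\|_{\TV}\leq It/(2Z_0)$.
\end{proposition}
\begin{proof}
From $U^s\geq U^t\geq U^{\tm}$, the inequality $1-e^{-a}\leq a$, and \eqref{eq:envelope} we get
\[
    0\leq e^{-U^t}-e^{-U^s}\leq(U^s-U^t)e^{-U^t}\leq\frac{t-s}{2}\psi^2e^{-U^{\tm}}.
\]
Integration shows first, with $s=0$, that $0<Z_0\leq Z_t<\infty$, and then gives the bound on $Z_t-Z_s$. As $Z_s\leq Z_t$, every Borel set $A$ satisfies
\[
    \pi^t(A)-\pi^s(A)\leq\frac{1}{Z_t}\int_A\big(e^{-U^t}-e^{-U^s}\big)dx\leq\frac{I(t-s)}{2Z_0}.
\]
Replacing $A$ by its complement changes the sign of the left-hand side, which proves \eqref{eq:main}.
\end{proof}

\begin{remark}
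Since $\psi(x)\leq\phi(\|x\|)+\phi(R)$, the two propositions contain Proposition~1, Corollary~1, and Proposition~2 of \cite{daz}. Their proofs use only condition~1 and the conclusion of Lemma~\ref{lemma:step}. They therefore also apply under \cite[Assumption 1]{dazj}. There, $\phi$ is defined directly as a bound on the subgradients at proximal points, and one takes $\psi(x)=\phi(\|x\|)$.
\end{remark}

\subsection{Relation to Earlier Proofs}\label{sec:relation}
The first and last steps above follow earlier work. The case distinction in Lemma~\ref{lemma:step} is the one made within the proof of \cite[Proposition 1]{daz}, here with explicit constants. Using the ordering of the unnormalized densities to bound the TV distance is a standard argument, which underlies \cite[Proposition 1]{dmp} in the case $s=0$. It makes the appeal to \cite[Theorem 6.15]{villani} in \cite{daz} unnecessary.

The main simplification lies in the passage from \eqref{eq:step} to \eqref{eq:envelope}. In \cite{daz} this takes three stages: a subsequence argument, based on uniqueness, for the continuity of $t\mapsto p_t$; two-sided bounds on difference quotients to obtain \eqref{eq:derivative}; and an integration in $t$. Minimizing $H$ once replaces all three, and the only function differentiated is of the form $a/\tau+b\tau+c$.

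Two classical results are close to \eqref{eq:envelope}. For globally Lipschitz $G$, Lipschitz continuity in $t$ follows from the semigroup property of the Hopf--Lax formula \cite[Section 3.3.2]{evans}. To use that argument here, one would have to localize it and to convert the bound on regular subgradients into a Lipschitz bound by a non-smooth mean value inequality. Alternatively, uniqueness can be avoided through \cite[Theorem 3.1.4]{ags}, which gives local Lipschitz continuity in $t$ together with \eqref{eq:derivative} outside a countable set. Its proof rests on an analysis of the nearest and farthest proximal points as functions of $t$. The proof of Proposition~\ref{prop:envelope} needs neither preparation.

The device of adding a penalty that is too steep to allow an interior extremum is borrowed from the theory of viscosity solutions \cite{cil}. See \cite{bernard} for its use in proving spatial Lipschitz bounds. Here it is applied in the Moreau parameter and merged with the minimization that defines the envelope, so that no regularity of the envelope has to be known in advance.

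\section{Examples}
The following examples show that \eqref{eq:envelope} is sharp and that Assumption~\ref{ass} is strictly weaker than \cite[Assumption 1]{daz}. In each of them $\tm$ is arbitrary.

\subsection{Examples in 1D}
\subsubsection{Laplace distribution}
For $F=0$ and $G(x)=\lambda|x|$ with $\lambda>0$, the proximal mapping is soft thresholding and Assumption~\ref{ass} holds with $\psi\equiv\lambda$. For $|x|\geq t\lambda$ we have $M_G^t(x)=\lambda|x|-t\lambda^2/2$, so \eqref{eq:envelope} is an equality at these points.

\subsubsection{A bimodal distribution}
Let $F=0$ and $G(x)=\frac12(|x|-1)^2$. Writing $G$ as the minimum of the two parabolas $\frac12(x\pm1)^2$, we find
\[
    M_G^t(x)=\frac{(|x|-1)^2}{2(1+t)},\qquad |p|=\frac{|x|+t}{1+t}
\]
for every $p\in\prox_{tG}(x)$. As $\phi(r)\leq1+r$, Assumption~\ref{ass} holds with $K=1$. On the other hand, $\prox_{tG}(0)=\{\pm t/(1+t)\}$ has two elements for every $t>0$, and $\partial G(0)$ is empty. This potential is thus covered neither by \cite{daz} nor by \cite{dazj}.

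\subsection{A High-dimensional Example}
In TV-L2 denoising of data $z$, one has $F(x)=\alpha\|x-z\|^2$ and $G(x)=\lambda\|Dx\|_1$ with $\alpha,\lambda>0$ and a finite difference operator $D$. The proximal mapping of the convex function $G$ is non-expansive and fixes the origin, which gives condition~2. Conditions~1 and~3 hold because $\phi$ is bounded and $U^t\geq F$. Hence Proposition~\ref{prop:main} applies, although $G$ vanishes on constant images and is not coercive.

\section{Conclusion and Future Work}
The consistency of DAZ follows from the optimality condition for proximal points, one joint minimization over point and parameter, and the ordering of the unnormalized densities. Like the result of \cite{daz}, ours concerns the curve $(\pi^t)_t$ and not the error of the discrete chain. A natural next question is whether tracking bounds such as those of \cite{hz,xzz} extend to potentials with set-valued proximal mappings.

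\end{document}
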